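\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\itr}[2]{#1^{[#2]}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\vr}{\vect{r}}
\newcommand{\vv}{\vect{v}}
\newcommand{\vh}{\vect{h}}
\newcommand{\vpi}{\vect{\pi}}
\newcommand{\ropt}{\vect{r}^{\mathrm{opt}}}
\newcommand{\Rn}[1]{\itr{\vect{R}}{#1}}
\newcommand{\Gn}{\itr{\hat{\vect{G}}}{n}}
\newcommand{\Pin}{\itr{\hat{\vect{\Pi}}}{n}}
\newcommand{\an}{\itr{a}{n}}
\newcommand{\en}{\itr{e}{n}}
\newcommand{\fn}{\itr{f}{n}}
\newcommand{\Deltan}{\itr{\Delta}{n}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{var}}}
\newcommand{\clip}{c_{\mathrm{l}}}
\newcommand{\cgrad}{c_{\mathrm{g}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Convergence Proof for Online Optimization of Product-Form Networks}
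\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Sanders, Borst and van Leeuwaarden that their online gradient algorithm for product-form networks converges with probability one. The original proof splits the measurement error into a bias and a zero-mean noise, and controls these with a deviation inequality and with martingale theory. We show that the hypotheses already make the entire error absolutely summable against the step sizes. This takes one second-moment calculation, after which convergence follows on each sample path from the monotonicity of a single real sequence. The argument does not use reversibility.
\end{abstract}

\section{Introduction}

Loss networks, queueing networks and random-access networks are commonly described by Markov processes whose transition rates depend on tunable parameters $\vr$ \cite{Kelly79}. An operator who wants to minimize a convex cost $u(\vr)$ faces the difficulty that its gradient involves the stationary distribution $\vpi(\vr)$, which may be too expensive to compute. The fraction of time spent in each state, on the other hand, can simply be measured.

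Sanders, Borst and van Leeuwaarden \cite{SBL12} studied the algorithm that substitutes these fractions for $\vpi(\vr)$ in a projected gradient step, generalizing work of Jiang and Walrand on CSMA networks \cite{JW10}. Their main result \cite[Thm.~1]{SBL12} is that the iterates converge to the minimizer with probability one, provided that the steps shrink and the observation periods grow suitably. A journal version appeared as \cite{SBL16}; our comparisons refer to the text of \cite{SBL12}.

The proof in \cite{SBL12} writes the gradient error as bias plus zero-mean noise. Recurrence near the optimum is obtained from a perturbed Lyapunov function and a theorem in \cite{KY03}. Capture near the optimum is obtained from martingale convergence and Doob's maximal inequality. Both parts need a bound on the bias, which comes from the deviation inequality of \cite{CG08} and a Poincar\'e inequality proved by the path method of \cite{DS91}.

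In the present paper we leave the error undivided. Over a period of length $T$, its expected size is of order at most $T^{-1/2}$. The key observation is that the hypotheses of \cite{SBL12} make these expected sizes summable against the step sizes. No cancellation between iterations is therefore needed, and all of the tools just listed can be omitted. From probability theory we use only the Markov property, the Cauchy--Schwarz inequality and the interchange of expectations with sums and integrals. We also make explicit a uniformity in $\vr$ that is used tacitly in \cite{SBL12}, and show that the theorem fails if it is dropped.

In related work, the shortest general treatment of biased projected gradients known to us goes through the almost-supermartingale theorem of Robbins and Siegmund \cite{RS71}, as in Geiersbach and Pflug \cite[Thm.~3.6]{GP19}. That route could replace recurrence and capture, but it rests on supermartingale convergence and still requires a bias estimate for the Markov process. Atchad\'e, Fort and Moulines \cite[Thm.~6]{AFM17} treat growing batches of Markov chain samples with a martingale decomposition. They allow slower growth of the batches, but their gradient must be linear in $\vpi$ and Lipschitz in $\vr$, neither of which is assumed here. For CSMA networks, Jiang, Shah, Shin and Walrand \cite{JSSW10} already avoided supermartingale convergence, using a Taylor expansion of their particular objective and periods of length $\exp\sqrt{n}$.

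The two lemmas from which we deduce the theorem are of a classical type, and we prove both in full. Lemma~\ref{lem:path} is the quasi-Fej\'er argument for summable errors, see \cite{AIS98,CP15} and \cite[Lemma~1]{AFM17}. Closest to our use of it are Kreji\'c, Krklec Jerinki\'c and Ostoji\'c \cite[Thm.~3.1]{KKO22}, who argue path by path for growing independent samples and take summability as a hypothesis. Lemma~\ref{lem:moment} is a variance calculation familiar from the theory of Poisson's equation \cite{GM96}; compare \cite[Prop.~5]{AFM17} in discrete time. Our contribution is the reduction of the theorem of \cite{SBL12} to these two elementary facts.

We describe the algorithm and state the theorem in \S\ref{sec:algorithm}. Two examples in \S\ref{sec:examples} illustrate its scope. The proof, which does not depend on them, is in \S\ref{sec:proof}.

\section{Algorithm description}
\label{sec:algorithm}

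We mostly keep the notation of \cite{SBL12}. Vectors are bold columns, subscripts select components, and a superscript $[n]$ counts iterations. For vectors indexed by a finite set $\Omega$, we write $\|\vv\|_\infty=\max_x|v_x|$ and $\tv{\vect{\mu}-\vect{\nu}}=\frac12\sum_x|\mu_x-\nu_x|$.

\subsection{Gradient scheme}

The parameters range over a compact box
\[
\cR=\prod_{i=1}^d\,[\cR_i^{\min},\cR_i^{\max}]\subset\mathbb{R}^d.
\]
For each $\vr\in\cR$, let $Q(\vr)$ be the generator of an irreducible Markov process on the finite set $\Omega$, with stationary distribution $\vpi(\vr)$. In \cite{SBL12} this process is also reversible.

The objective $u$ is convex and differentiable on $\cR$, and has a unique minimizer $\ropt$ in $\cR$. Its gradient has the form
\[
\nabla u(\vr)=\vect{g}(\vpi(\vr),\vr),
\]
where $\vect{g}(\vect{\mu},\vr)$ is defined for every probability vector $\vect{\mu}$ on $\Omega$. Both $Q$ and $\vect{g}$ are understood to be measurable. An exact gradient step of size $a$ sends $\vr$ to $[\vr-a\nabla u(\vr)]^{\cR}$, where $[\,\cdot\,]^{\cR}$ moves the $i$-th coordinate to the nearest point of $[\cR_i^{\min},\cR_i^{\max}]$.

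\subsection{Online gradient algorithm}

Fix step sizes $\an>0$ and times $0=\itr{t}{0}<\itr{t}{1}<\cdots$, and put $\fn=1/(\itr{t}{n}-\itr{t}{n-1})$. The initial state $X(0)\in\Omega$ and parameters $\Rn{0}\in\cR$ are arbitrary. Given the history up to time $\itr{t}{n-1}$, the system $X(t)$ continues from its current state as a Markov process with generator $Q(\Rn{n-1})$ until time $\itr{t}{n}$. The algorithm then computes the time fractions
\[
\itr{\hat\Pi_x}{n}=\fn\int_{\itr{t}{n-1}}^{\itr{t}{n}}\mathbf{1}[X(t)=x]\,dt,\qquad x\in\Omega,
\]
forms the estimate $\Gn=\vect{g}(\Pin,\Rn{n-1})$, and sets
\begin{equation}
\Rn{n}=\bigl[\Rn{n-1}-\an\Gn\bigr]^{\cR}.
\label{eq:algorithm}
\end{equation}

\subsection{Main result}

The following four conditions are those of \cite{SBL12}. The step sizes satisfy
\begin{equation}
\sum_{n=1}^\infty\an=\infty,\qquad\sum_{n=1}^\infty(\an)^2<\infty,
\label{eq:steps}
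\end{equation}
and there are numbers $\en\ge0$ such that
\begin{equation}
\sum_{n=1}^\infty\an\Bigl(\en+\exp\Bigl(-\frac{(\en)^2}{4|\Omega|^2\kappa\fn}\Bigr)\Bigr)<\infty.
\label{eq:periods}
\end{equation}
In \cite{SBL12} this is required for every $\kappa>0$; a single value will do for us. Furthermore, there are finite constants $\clip,\cgrad$ such that
\begin{align}
|g_i(\vect{\mu},\vr)-g_i(\vect{\nu},\vr)|&\le\clip\tv{\vect{\mu}-\vect{\nu}},\label{eq:lipschitz}\\
\|\vect{g}(\vect{\mu},\vr)\|_2&\le\cgrad\label{eq:bounded}
\end{align}
for all $i$, all $\vr\in\cR$ and all probability vectors $\vect{\mu},\vect{\nu}$.

Finally, irreducibility must be understood uniformly over $\cR$: there is a finite $K$ such that for all $\vr\in\cR$,
\begin{equation}
\|\vv\|_\infty\le K\|Q(\vr)\vv\|_\infty\quad\text{whenever }\vpi(\vr)\tr\vv=0.
\label{eq:uniform}
\end{equation}

\begin{theorem}
\label{thm:main}
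Under conditions \eqref{eq:steps}--\eqref{eq:uniform}, the iterates \eqref{eq:algorithm} satisfy $\Rn{n}\to\ropt$ with probability one.
\end{theorem}

Condition \eqref{eq:uniform} does not narrow the result of \cite{SBL12}. That paper does not specify how the rates depend on $\vr$, but the proof of its Lemma~7 uses one Poincar\'e constant and one positive lower bound on the stationary probabilities for all parameter values. This is case (i) of the next lemma, whose short proof is in the Appendix. Case (ii) shows that in ordinary models, including all examples in \cite{SBL12}, there is nothing to check.

\begin{lemma}
\label{lem:uniform}
Condition \eqref{eq:uniform} holds in each of the following cases.

\textnormal{(i)} There are constants $p,\kappa_0>0$ such that for all $\vr\in\cR$ we have $\min_x\pi_x(\vr)\ge p$ and, for all $\vv$,
\[
\mathrm{Var}_{\vpi(\vr)}[\vv]\le-\kappa_0\sum_{x\in\Omega}\pi_x(\vr)\,v_x\,(Q(\vr)\vv)_x.
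\]

\textnormal{(ii)} The map $\vr\mapsto Q(\vr)$ is continuous on $\cR$.
\end{lemma}

\section{Example applications}
\label{sec:examples}

Our first example is a network that Theorem~\ref{thm:main} covers although it is not reversible. The second shows that \eqref{eq:uniform} cannot simply be deleted, even for reversible processes.

\subsection{A cyclic queueing network}

Let $N\ge1$ customers travel in one direction around a ring of single-server stations $0,1,\dots,d$, with $d\ge2$. Service times are exponential, with rate $1$ at station $0$ and rate $\exp(-r_i)$ at station $i\ge1$. No transition can be undone in one step, so the process is not reversible. The queue lengths $\vect{x}=(x_1,\dots,x_d)\tr$ have the product-form distribution $\pi_{\vect{x}}(\vr)=\exp(\vr\tr\vect{x})/Z(\vr)$, with $Z(\vr)$ the normalization constant \cite{Kelly79}.

Given target mean queue lengths $\vect{\gamma}$, take $u(\vr)=\ln Z(\vr)-\vect{\gamma}\tr\vr$, as in \cite[\S III-B]{SBL12}. Its Hessian is the covariance matrix of $\vect{x}$. This matrix is positive definite because $\Omega$ contains $\vect{0}$ and all unit vectors, so $u$ is strictly convex. The function $\vect{g}(\vect{\mu},\vr)=\sum_{\vect{x}}\mu_{\vect{x}}\vect{x}-\vect{\gamma}$ satisfies \eqref{eq:lipschitz} and \eqref{eq:bounded}, and the rates are continuous. Theorem~\ref{thm:main} thus applies whenever \eqref{eq:steps} and \eqref{eq:periods} hold.

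\subsection{Failure without uniformity}

Let $\Omega=\{0,1\}$ and $\cR=[-1,1]$. Let both transition rates equal $(1-r)^3$ if $r<1$, and $1$ if $r=1$. For every $r$, the process is irreducible and reversible, with $\vpi(r)=(\frac12,\frac12)\tr$. Choose
\begin{gather*}
u(r)=r^2/2,\qquad g(\vect{\mu},r)=r+\mu_0-\mu_1,\\
\an=1/(n+1),\qquad\fn=1/n,\qquad\en=n^{-1/3}.
\end{gather*}
Then \eqref{eq:steps}--\eqref{eq:bounded} hold, for every $\kappa>0$.

Start from $X(0)=1$ and $\itr{R}{0}=0$. As long as no jump has occurred, $1-\itr{R}{n}=(1-\an)(1-\itr{R}{n-1})=1/(n+1)$. Period $n$ then has length $n$ and jump rate $n^{-3}$. With probability $\exp(-\sum_n n^{-2})>0$ the process never jumps, in which case $\itr{R}{n}\to1$, whereas $r^{\mathrm{opt}}=0$.

\section{Convergence proof}
\label{sec:proof}

The proof of Theorem~\ref{thm:main} concerns the measurement error
\[
\Deltan=\tv{\Pin-\vpi(\Rn{n-1})}\in[0,1].
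\]
We show in \S\ref{sec:conditions} that $\sum_n\an\Deltan<\infty$ is enough for convergence, and in \S\ref{sec:evaluating} that this sum has finite expectation.

\subsection{Conditions for convergence}
\label{sec:conditions}

\begin{lemma}
\label{lem:path}
On every sample path with $\sum_n\an\Deltan<\infty$, we have $\Rn{n}\to\ropt$.
\end{lemma}

\begin{proof}
Subtract a constant from $u$ so that $u(\ropt)=0$. Let $\itr{D}{n}=\|\Rn{n}-\ropt\|_2^2$ and $\ell=\sum_i(\cR_i^{\max}-\cR_i^{\min})$. Truncation moves no coordinate away from the corresponding coordinate of $\ropt$, so \eqref{eq:algorithm} and \eqref{eq:bounded} give
\[
\itr{D}{n}\le\itr{D}{n-1}-2\an(\Rn{n-1}-\ropt)\tr\Gn+(\cgrad\an)^2.
\]
By \eqref{eq:lipschitz}, each component of $\Gn$ is within $\clip\Deltan$ of that of $\nabla u(\Rn{n-1})$. By convexity, $(\vr-\ropt)\tr\nabla u(\vr)\ge u(\vr)$ on $\cR$. Hence
\[
\itr{D}{n}\le\itr{D}{n-1}-2\an u(\Rn{n-1})+\itr{W}{n},
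\]
where $\itr{W}{n}=2\clip\ell\an\Deltan+(\cgrad\an)^2$ is summable by assumption and \eqref{eq:steps}. The numbers $\itr{V}{n}=\itr{D}{n}+\sum_{j>n}\itr{W}{j}$ are therefore finite and nonnegative, and
\begin{equation}
\itr{V}{n}\le\itr{V}{n-1}-2\an u(\Rn{n-1}).
\label{eq:descent}
\end{equation}
As $u\ge0$, they decrease to a limit $L\ge0$, and $\itr{D}{n}\to L$ too.

Suppose that $L>0$. Then $\Rn{n}$ eventually stays in the compact set $\{\vr\in\cR:\|\vr-\ropt\|_2^2\ge L/2\}$. On this set $u\ge\delta$ for some $\delta>0$, because $u$ is continuous and vanishes only at $\ropt$. Now \eqref{eq:descent} and $\sum_n\an=\infty$ force $\itr{V}{n}\to-\infty$, a contradiction. So $L=0$.
\end{proof}

\subsection{Evaluating the conditions}
\label{sec:evaluating}

\begin{lemma}
\label{lem:moment}
For all $n\ge1$, $\E[\Deltan]\le|\Omega|\sqrt{K\fn}$.
\end{lemma}

\begin{proof}
Condition on the history up to time $\itr{t}{n-1}$, and shift that time to $0$. We then observe a Markov process with a fixed initial state, generator $Q=Q(\vr)$ and stationary distribution $\vpi=\vpi(\vr)$, for a time $T=1/\fn$. It suffices to prove the bound for this process.

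Fix $x\in\Omega$, let $P(t)=\exp(tQ)$ be the transition matrix, and define
\[
h_y=\mathbf{1}[y=x]-\pi_x,\qquad\vv(t)=\int_0^tP(s)\vh\,ds.
\]
Then $\vpi\tr\vv(t)=t\,\vpi\tr\vh=0$ and $Q\vv(t)=P(t)\vh-\vh$. All components of $\vh$ and $P(t)\vh$ lie in $[-\pi_x,1-\pi_x]$, an interval of length one. Thus \eqref{eq:uniform} gives $\|\vv(t)\|_\infty\le K$ for all $t\ge0$. Expanding the square and using the Markov property at time $s$,
\begin{align*}
&\E\Bigl[\Bigl(\int_0^Th_{X(t)}\,dt\Bigr)^2\Bigr]
=2\int_0^T\E\Bigl[h_{X(s)}\int_s^Th_{X(t)}\,dt\Bigr]ds\\
&\qquad=2\int_0^T\E\bigl[h_{X(s)}\,v_{X(s)}(T-s)\bigr]\,ds\le2KT.
\end{align*}
Since $\int_0^Th_{X(t)}\,dt=T(\itr{\hat\Pi_x}{n}-\pi_x)$, the Cauchy--Schwarz inequality yields $\E[|\itr{\hat\Pi_x}{n}-\pi_x|]\le\sqrt{2K/T}$. Summing over $x$ and halving proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $4|\Omega|^2\kappa\fn\le(\en)^2$, then Lemma~\ref{lem:moment} gives $\E[\Deltan]\le\en\sqrt{K/\kappa}$. Otherwise the exponential in \eqref{eq:periods} exceeds $\exp(-1)>1/3$, while $\Deltan\le1$. In both cases,
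\[
\E[\Deltan]\le\en\sqrt{K/\kappa}+3\exp\Bigl(-\frac{(\en)^2}{4|\Omega|^2\kappa\fn}\Bigr).
\]
By monotone convergence and \eqref{eq:periods}, $\E[\sum_n\an\Deltan]<\infty$. The sum is therefore finite with probability one, and Lemma~\ref{lem:path} applies.
\end{proof}

\section{Conclusions}

We have derived the convergence theorem of \cite{SBL12} from a second-moment bound and a decreasing sequence. Reversibility played no part, which bears out the expectation in \cite{SBL12} that milder conditions suffice. The proof also shows that the auxiliary sequence $\en$ is dispensable: by Lemmas~\ref{lem:path} and~\ref{lem:moment}, condition \eqref{eq:periods} may be replaced by
\[
\sum_{n=1}^\infty\an\min\Bigl\{1,\sqrt{\fn}\Bigr\}<\infty.
\]
The argument does not address periods of bounded length, which \eqref{eq:periods} excludes, or the unbounded parameter sets considered in \cite{SBL12b}, on which $K$ need not be finite.

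\appendix

\subsection{Proof of Lemma~\ref{lem:uniform}}

(i) If $\vpi(\vr)\tr\vv=0$, the variance equals $\sum_x\pi_x(\vr)v_x^2$, so
\[
p\|\vv\|_\infty^2\le\mathrm{Var}_{\vpi(\vr)}[\vv]\le\kappa_0\|\vv\|_\infty\|Q(\vr)\vv\|_\infty.
\]
Take $K=\kappa_0/p$.

(ii) The set $S=\{\vv:\|\vv\|_\infty=1,\ \min_xv_x\le0\le\max_xv_x\}$ is compact and contains no constant vector. Only constant vectors solve $Q(\vr)\vv=\vect{0}$. Indeed, if $v_x$ is maximal, then $\sum_yQ_{x,y}(\vr)(v_y-v_x)=0$ forces $v_y=v_x$ whenever $Q_{x,y}(\vr)>0$, and irreducibility carries this to all states. The continuous function $\|Q(\vr)\vv\|_\infty$ is thus positive on the compact set $\cR\times S$, and so is at least $1/K$ there for some finite $K$. Every nonzero $\vv$ with $\vpi(\vr)\tr\vv=0$ is a multiple of an element of $S$, which gives \eqref{eq:uniform}. \hfill$\Box$

\end{document}
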